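\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts}
\usepackage{enumerate}

\def\R{\mathbb R}
\def\Rn{\R^n}
\def\set#1{\left\{#1\right\}}
\def\ip#1{\left\langle#1\right\rangle}
\def\norm#1{\left\Vert#1\right\Vert}
\def\x{\times}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\inter}{int}

\def\proof{\noindent{\bf Proof. }}
\def\endproof{\hfill{\rule{0.5em}{0.5em}}\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{\uppercase{Solvable right-hand sides of parallel nonexpansive
fixed point problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{footnotesize}
Let $F$ be firmly nonexpansive for the Euclidean norm and nonexpansive for a
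block maximum norm. We determine all possible closures of the set of $b$ for
which $x-F(x)=b$ has a solution. With scalar blocks they are exactly the
bisubmodular polyhedra, however nonlinear $F$ may be. The classification covers
blocks of any dimension and every block $\ell^q$ norm with $q\ne2$, and
polyhedrality holds for every polyhedral norm. Applications are given to
monotone operators, proximal mappings and the Jacobi algorithm.
\end{footnotesize}
\end{abstract}

\section{Introduction.}\label{int}
Addou and Benahmed \cite{AB} (see also \cite{Ben}) study parallel iterations of
an operator $F:\Rn\to\Rn$ which is both nonexpansive for a block maximum norm
and firmly nonexpansive for the Euclidean norm. They assume that $F$ has a fixed
point. Adding a constant to $F$ preserves both nonexpansiveness properties but
may destroy that assumption. We therefore ask: for which right-hand sides $b$
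can the equation
\begin{equation}\label{equation}
x-F(x)=b
\end{equation}
be solved?

Under either property alone, the set of such $b$ can be curved. We show that the
two together are very rigid. With scalar blocks, the closure of this set is
described by finitely many inequalities with coefficients $0,\pm1$, like the cut
conditions of a network flow problem, although $F$ need not come from a graph or
be a gradient. With larger blocks, a curved constraint can only bear on a vector
variable of which a group of processors hold isometric copies, and that variable
is decoupled from all the others.

Section \ref{pre} recalls earlier work and collects the tools. Section
\ref{main} contains the two main results, Theorem \ref{thpoly} for polyhedral
norms and Theorem \ref{thmain} for block norms. Section \ref{app} applies them,
in particular to find all norms whose proximal mapping is nonexpansive for the
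maximum norm. The convergence statements of \cite{AB,Ben} are not used.

\section{Preliminaries on admissible operators.}\label{pre}
Let $\Rn=\prod_{i=1}^\alpha\R^{n_i}$, with one block for each processor. The
Euclidean norm is written $|x_i|$ on a block and $\norm x$ on $\Rn$. The block
norms are
$$
\norm x_q=\Big(\sum_{i=1}^\alpha|x_i|^q\Big)^{1/q}\quad(1\le q<\infty),
\qquad \norm x_\infty=\max_{1\le i\le\alpha}|x_i|.
$$
For a nonempty closed convex set $C$, we denote by $P_C$ the Euclidean
projection and by $N_C(c)$ the normal cone at $c$. The direction space of $C$ is
the span of $C-C$.

Given a norm $\norm{.}_*$ on $\Rn$, we call $F$ \emph{admissible} if, for all
$x,y\in\Rn$,\\[3pt]
$(h_2)\quad \norm{F(x)-F(y)}_*\le\norm{x-y}_*$,\\
$(h_3)\quad \norm{F(x)-F(y)}^2\le\ip{F(x)-F(y),x-y}$.\\[3pt]
The labels are those of \cite{AB}, where $\norm{.}_*=\norm{.}_\infty$. Pointwise
limits of admissible operators are admissible, and $P_C$ and $I-P_C$ always
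satisfy $(h_3)$. A subspace $L$ is called admissible if $P_L$ is. We put
$$
Q(F)=\overline{\ran(I-F)},\qquad h(d)=\sup_{b\in Q(F)}\ip{b,d}.
$$

Under $(h_3)$ alone, the possible sets $Q(F)$ are all the nonempty closed convex
sets, by Theorem \ref{thknown} below and the example $F=I-P_Q$. Under $(h_2)$
alone, Lemmens, Lins and Nussbaum \cite{LLN} give tests for the fixed point set
to be nonempty and bounded. For polyhedral norms, Lins \cite{Lins} gives a
computable criterion for $I-F$ to be onto. We know of no earlier description of
$Q(F)$ under both hypotheses.

Three other lines of work are close to ours. Linear contractive projections were
described by And\^o \cite{Ando} on $L_p$ and by Raynaud \cite{Ray} on
Hilbert-valued $L_p$; Lemma \ref{lemsub} is an elementary case of that theory.
Inequalities in two variables appear in the study of nonexpansive retracts by
Davis and Enflo \cite{DE} for $\ell_p$ and by Pav\'on \cite{Pav} for
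$\ell_\infty^n$; the scalar case of Proposition \ref{propfix}, which is a tool
here, is close to their results. Finally, Schoot Uiterkamp \cite{SU}
characterizes bisubmodular polyhedra by the existence of points minimizing a
whole class of objectives at once. This is the nearest precedent we know for the
scalar case of $(b)\Leftrightarrow(c)$ in Theorem \ref{thmain}.

\begin{theorem}\label{thknown}
Let $A$ be maximal monotone on $\Rn$, let $D=\overline{\dom A}$ and let
$x\in\Rn$. Then
\begin{enumerate}
\item $D$ is convex, $\ri D\subset\dom A$, and $(I+tA)^{-1}x\to P_Dx$ as
$t\downarrow0$;
\item if $Z=A^{-1}0$ is nonempty, it is closed and convex, and
$(I+tA)^{-1}x\to P_Zx$ as $t\to\infty$.
\end{enumerate}
\end{theorem}
\proof See Minty \cite{Minty} and Bauschke and Combettes \cite[Ch.~23]{BC}.
\endproof

For admissible $F$, the operator $I-F$ is continuous and monotone, hence maximal
monotone. Theorem \ref{thknown} for its inverse shows that (\ref{equation}) is
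solvable for every $b\in\ri Q(F)$. Thus $Q(F)$ answers our question up to the
relative boundary.

We also use the following standard facts.
\begin{enumerate}[(P1)]
\item For $c\in C$, the vector $t^{-1}(P_C(c+td)-c)$ tends, as $t\downarrow0$,
to the projection of $d$ on the tangent cone of $C$ at $c$ \cite{Zar}.
\item A closed convex set with nonempty interior is the intersection of its
supporting half-spaces at the boundary points where the supporting hyperplane is
unique \cite[Th.~18.8]{Roc}.
\item Let $h$ be the support function of a nonempty closed convex set $Q$. Then
$(I+\partial h)^{-1}=I-P_Q$. For $d\in\ri\dom h$, the face
$Q_d=\set{b\in Q:\ip{b,d}=h(d)}$ is nonempty and its support function is the
directional derivative $h'(d;.)$. For $d\in\dom h$ and any $d'$, we have
$h(d'+t(d-d'))\to h(d')$ as $t\downarrow0$
\cite[\S31, Th.~23.4, Cor.~23.5.3, Cor.~7.5.1]{Roc}.
\item If $C$ is a polyhedron, $P_C$ is continuous and piecewise affine. Its
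linear parts are the orthogonal projections on the direction spaces of the
faces. Those of $I-P_C$ are the orthogonal projections on the spans of the
normal cones. Each of these two maps is admissible as soon as the corresponding
subspaces are.
\end{enumerate}

The next two lemmas hold for any norm $\norm{.}_*$.

\begin{lemma}\label{lemlim}
Let $F$ be admissible, $Q=Q(F)$ and $C=\Fix F$. Then
\begin{enumerate}[(a)]
\item $I-P_Q$ is admissible, and so is $P_C$ if $C\ne\emptyset$;
\item the cones $N_Q(b)$, $b\in Q$, and $\overline{\dom h}$ are fixed point sets
of admissible operators;
\item $I-P_{Q_d}$ is admissible for every nonempty face $Q_d$.
\end{enumerate}
\end{lemma}
\proof (a) Put $B=I-F$ and $R_t=(I+tB)^{-1}$. The relation $y=R_tx$ means
$(1+t)y=x+tF(y)$. So for two such pairs,
$$
(1+t)\norm{y-y'}_*\le\norm{x-x'}_*+t\norm{y-y'}_*,
$$
and $R_t$ satisfies $(h_2)$. If $C\neq\emptyset$, then $R_t\to P_C$ as
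$t\to\infty$.

Now let $y=R_t(tx)$ and $b=B(y)=x-y/t$. Then $x\in b+t^{-1}B^{-1}b$. Theorem
\ref{thknown} for $B^{-1}$ gives $b\to P_Qx$ as $t\to\infty$. Hence the maps
$x\mapsto t^{-1}R_t(tx)$, which satisfy $(h_2)$, converge to $G=I-P_Q$.

(b) We have $d\in N_Q(b)$ if and only if $G(b+d)=d$, and $G(b+.)$ is admissible.
The admissible maps $tG(./t)=(I+t\partial h)^{-1}$ converge, as $t\downarrow0$,
to the projection on $\overline{\dom h}$.

(c) The maximal monotone operator $N_Q-d$ has resolvent $y\mapsto P_Q(y+td)$ and
zero set $Q_d$. Therefore $G(y+td)-td\to y-P_{Q_d}y$ as $t\to\infty$.
\endproof

\begin{lemma}\label{lemtan}
Let $C$ be the nonempty fixed point set of an admissible operator. Its direction
space $L$ is admissible. Moreover, $C$ is the intersection of its affine hull
with supporting half-spaces $\set{x:\ip{\nu,x}\le\gamma}$, where
$\nu\in L\setminus\set0$ and $L\cap\nu^\perp$ is admissible.
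\end{lemma}
\proof By Lemma \ref{lemlim} and (P1), the projection on each tangent cone of
$C$ is admissible. At a point of $\ri C$ this cone is $L$. At a relative
boundary point with a unique supporting hyperplane in the affine hull, it has
the form $\set{v\in L:\ip{\nu,v}\le0}$. The projection on the latter cone agrees
with the linear map $P_{L\cap\nu^\perp}$ on the open set
$\set{x:\ip{\nu,x}>0}$, so that linear map satisfies $(h_2)$. We conclude by
(P2), applied in the affine hull.
\endproof

\section{Structure of the range.}\label{main}
We begin with polyhedral norms. They include all weighted maximum norms on
scalar blocks. No compatibility between the norm and the inner product is
assumed.

\begin{theorem}\label{thpoly}
Suppose that the unit ball of $\norm{.}_*$ is a polytope. There is a finite set
$\Sigma\subset\Rn$, depending only on the norm, such that for every admissible
$F$,
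$$
Q(F)=\set{b:\ip{b,\sigma}\le h(\sigma)\ \ \forall\sigma\in\Sigma}.
$$
In particular $Q(F)$ is a polyhedron. So is $\Fix F$.
\end{theorem}
\proof
\begin{enumerate}[(\it i)]
\item There are only finitely many admissible subspaces. Indeed, let $D$ be the
dual unit ball, which is a polytope. Let $L$ be admissible and
$x\in L\setminus\set0$. Denote by $m_x$ the point of least Euclidean norm in the
face
$$
D_x=\set{y\in D:\ip{y,x}=\norm x_*}.
$$
Since $P_L$ is self-adjoint, it maps $D$ into $D$. Since it also fixes $x$, it
maps $D_x$ into $D_x$. It does not increase the Euclidean norm, so
$P_Lm_x=m_x$, that is, $m_x\in L$. As $\ip{m_x,x}>0$, no nonzero vector of $L$
is orthogonal to all these points, so they span $L$. They belong to a fixed
finite set, with one point for each face of $D$.

\item By Lemma \ref{lemtan}, every nonempty fixed point set of an admissible
operator is now a polyhedron, with direction space and defining normals taken
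from a finite list. If the set is a cone, its supporting hyperplanes contain
$0$. So only finitely many cones occur. Let $\Sigma$ be the union of finite
generating sets for these cones.

\item Let $Q=Q(F)$, $y\notin Q$ and $b=P_Qy$. By Lemma \ref{lemlim}(b), the cone
$N_Q(b)$ is generated by elements of $\Sigma$. It contains $y-b$, and
$\ip{y-b,y-b}>0$. So one of its generators $\sigma$ satisfies
$\ip{y,\sigma}>\ip{b,\sigma}=h(\sigma)$.
\endproof
\end{enumerate}

For the block norms we can say exactly which sets occur. In the rest of this
section $\norm{.}_*=\norm{.}_q$, with $1\le q\le\infty$ and $q\ne2$.

Let $x$ belong to a product of Euclidean spaces and let $t>0$. The \emph{level
piece} $x^{[t]}$ is obtained by keeping the blocks of norm exactly $t$ and
replacing the others by $0$. We also define
$$
\sigma_t(x)_i=x_i/|x_i|\ \text{ if }|x_i|>t,\qquad
\sigma_t(x)_i=0\ \text{ otherwise},
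$$
so that $x=\int_0^\infty\sigma_t(x)\,dt$. We say that a support function $g$ is
\emph{layered} if
\begin{equation}\label{layer}
g(x)=\int_0^\infty g(\sigma_t(x))\,dt\qquad\text{for all }x.
\end{equation}
These integrals are finite sums, and the value $+\infty$ is allowed. The
inequality $\le$ always holds, by sublinearity.

A \emph{bisubmodular polyhedron} is a nonempty closed convex set
$Q_0\subset\R^m$ whose support function $g_0$ is layered for scalar blocks.
Integrating the inequalities below along $\sigma_t(d)$ shows that
\begin{equation}\label{bisub}
Q_0=\set{b:\ip{b,\sigma}\le g_0(\sigma)\ \ \forall\sigma\in\set{-1,0,1}^m}.
\end{equation}
Formula (\ref{layer}) is Qi's signed version of the Lov\'asz extension, whose
convexity is equivalent to bisubmodularity \cite{Qi}. This explains the name; we
use only the definition just given. Following \cite{Mine}, an \emph{octagon} is
a nonempty subset of $\R^m$ defined by inequalities $\pm v_k\le\gamma$ and
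$\pm v_k\pm v_l\le\gamma$.

A \emph{replication} is a linear map $E:V=V_1\x\dots\x V_s\to\Rn$ of the
following kind. The $V_k$ are nonzero Euclidean spaces, $K_1,\dots,K_s$ are
disjoint nonempty groups of indices, $U_i:V_k\to\R^{n_i}$ is a linear isometric
embedding for $i\in K_k$, and
$$
(Ev)_i=U_iv_k\ \text{ if }i\in K_k,\qquad
(Ev)_i=0\ \text{ if $i$ is in no group}.
$$
Thus $(E^*b)_k=\sum_{i\in K_k}U_i^*b_i$. The map $E$ is injective, and it
commutes with $\sigma_t$ and with taking level pieces. We list first the $r$
spaces of dimension at least two and write
$V=V_1\x\dots\x V_r\x\R^m$, where $r$ or $m$ may be zero. The corresponding
groups are called vector groups and scalar groups.

\begin{lemma}\label{lemsub}
For a subspace $L$, the following are equivalent:
\begin{enumerate}[(a)]
\item $L$ is admissible;
\item all points of some nonempty relatively open subset of $L$ have their level
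pieces in $L$;
\item $L$ is the range of a replication.
\end{enumerate}
In that case $L$ contains the level pieces of all its points, and it is
admissible for every block norm.
\end{lemma}
\proof $(a)\Rightarrow(b)$. The self-adjoint map $P=P_L$ is also nonexpansive
for the conjugate exponent, so we may assume $q>2$. Let $x\in L$ with
$\norm x_\infty=1$, and let $z=x^{[1]}$. It suffices to show $z\in L$, since we
can then subtract $z$, rescale and repeat.

Let $q<\infty$. For $y\perp L$ we have $\norm{x+ty}_q\ge\norm x_q$.
Differentiating at $t=0$ shows that $(|x_i|^{q-2}x_i)_i\in L$. Iterating this
operation gives a sequence in $L$ which converges to $z$.

Let $q=\infty$. For small $\varepsilon>0$,
$$
\norm{x-\varepsilon Pz}_\infty\le\norm{x-\varepsilon z}_\infty=1-\varepsilon.
$$
Hence $\ip{z_i,(Pz)_i}\ge1$ whenever $|x_i|=1$. Summing gives
$\norm{Pz}^2\ge\norm z^2$, so $Pz=z$.

$(b)\Rightarrow(c)$. Discard the indices $i$ for which $x_i$ vanishes on $L$.
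Put two remaining indices in the same group when the quadratic forms $|x_i|^2$
and $|x_j|^2$ agree on $L$. For $x\in L$ outside the zero set of a nonzero
polynomial, the nonzero level pieces of $x$ are its restrictions $x^K$ to the
groups $K$. So the linear map $x\mapsto x^K$ sends a nonempty open subset of
$L$, hence all of $L$, into $L$. Thus $L$ is the direct sum of the spaces
$V_K=\set{x^K:x\in L}$. Give $V_K$ the common norm $|x_i|$, $i\in K$, and put
$U_ix=x_i$.

$(c)\Rightarrow(a)$. If $L=EV$, then $P_Lx=E\bar x$, where
$$
\bar x_k=\frac1{\#K_k}\sum_{j\in K_k}U_j^*x_j.
$$
For $i\in K_k$, the number $|(P_Lx)_i|$ is at most the mean of $|x_j|$ over
$K_k$. So $P_L$ is nonexpansive for every block norm. Finally, $E$ commutes with
taking level pieces.
\endproof

\begin{proposition}\label{propfix}
A nonempty set $C$ is the fixed point set of an admissible operator if and only
if
$$
C=c+E(C_1\x\dots\x C_r\x C_0),
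$$
where $E$ is a replication, the sets $C_k\subset V_k$ are closed and convex, and
$C_0$ is an octagon. One may take for $c$ any point of $C$, and for $EV$ the
direction space of $C$.
\end{proposition}
\proof Suppose that $C$ is such a fixed point set, and translate $c$ to $0$. By
Lemmas \ref{lemtan} and \ref{lemsub}, the direction space of $C$ is the range of
a replication $E$. Moreover, $E^{-1}C$ is an intersection of half-spaces
$\set{v\in V:\ip{\nu,v}\le\gamma}$ for which $M=\nu^\perp$ contains the level
pieces of its points.

Suppose that $\nu_k$ and $\nu_l$ are nonzero, with $k\ne l$. Take $v$ supported
on these two blocks, with $\ip{\nu_k,v_k}=1$ and $\ip{\nu_l,v_l}=-1$. Then
$v\in M$, but its $k$-th block alone is not in $M$. Hence $|v_k|=|v_l|$ for
every such choice. This forces $\dim V_k=\dim V_l=1$ and $|\nu_k|=|\nu_l|$. If
$\nu$ had a third nonzero block, we could choose $v\in M$ with contributions
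$2,-1,-1$ to $\ip{\nu,v}$. Its highest level piece would then be outside $M$. So
each inequality involves one block only, or has the form
$\pm v_k\pm v_l\le\gamma$ with two scalar blocks. This is the required form.

Conversely, let $C$ have this form, with $c=0$. We show that $P_C$ is
admissible. Divide the indices into the vector groups, the union of the scalar
groups, and the unused indices. The projection acts separately on these parts,
and it is zero on the last one. On a vector group,
$(P_Cx)_i=U_iP_{C_k}(\bar x_k)$, which satisfies $(h_2)$ as in Lemma
\ref{lemsub}. On the scalar groups we project on the polyhedron $EC_0$. The
direction space of a face of $C_0$ is defined by equations $v_k=0$ and
$v_k=\pm v_l$, so it is stable under taking level pieces. Lemma \ref{lemsub} and
(P4) apply.
\endproof

\begin{theorem}\label{thmain}
Let $1\le q\le\infty$, $q\ne2$. For a set $Q\subset\Rn$, the following are
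equivalent:
\begin{enumerate}[(a)]
\item $Q=Q(F)$ for an operator $F$ satisfying $(h_3)$, and $(h_2)$ for
$\norm{.}_q$;
\item there are a replication $E$, nonempty closed convex sets $Q_k\subset V_k$
$(1\le k\le r)$ and a bisubmodular polyhedron $Q_0\subset\R^m$ such that
\begin{equation}\label{form}
Q=\set{b\in\Rn:E^*b\in Q_1\x\dots\x Q_r\x Q_0};
\end{equation}
\item $Q$ is nonempty, closed and convex, and $I-P_Q$ is nonexpansive for every
block norm $\norm{.}_{q'}$, $1\le q'\le\infty$.
\end{enumerate}
\end{theorem}
\proof For $(c)\Rightarrow(a)$, take $F=I-P_Q$. Steps ({\it i})--({\it iv})
prove $(a)\Rightarrow(b)$, and step ({\it v}) proves $(b)\Rightarrow(c)$.
\begin{enumerate}[(\it i)]
\item \emph{The support function $h$ of $Q$ is layered.} Let $b\in Q$. By Lemma
\ref{lemlim}(b), the cone $N_Q(b)$ has the form given in Proposition
\ref{propfix}, with $c=0$. Its factors are cones. In particular the octagonal
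factor is defined by inequalities $\pm v_k\le0$ and $\pm v_k\pm v_l\le0$, which
are preserved when an odd nondecreasing function is applied to every coordinate.
It follows that $N_Q(b)$ is stable under each $\sigma_t$. As $h=\ip{b,.}$ on
$N_Q(b)$, identity (\ref{layer}) holds there. By (P3) it holds on $\ri\dom h$.

Let $d\in\dom h$. By (P3) there are $d^j\in\ri\dom h$ with $d^j\to d$ and
$h(d^j)\to h(d)$. For all but finitely many $t$ we have
$\sigma_t(d^j)\to\sigma_t(d)$. The functions $t\mapsto h(\sigma_t(d^j))$ are
uniformly bounded below and vanish outside a fixed bounded interval. Lower
semicontinuity and Fatou's lemma give
$\int_0^\infty h(\sigma_t(d))\,dt\le h(d)$. This inequality is trivial outside
$\dom h$, and the reverse one always holds.

\item \emph{Reduction to a domain with interior.} By Lemma \ref{lemlim}(b) and
Proposition \ref{propfix},
$$
\overline{\dom h}=E(D_1\x\dots\x D_r\x D_0),
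$$
where $EV$ is the span of $\dom h$ and the $D_k$ are convex cones. The function
$g=h\circ E$ is layered, and it is the support function of a closed convex set
$\widetilde Q\subset V$. Since $h=+\infty$ outside $EV$, we have
$Q=\set{b:E^*b\in\widetilde Q}$. The set $\Omega=\inter\dom g$ is nonempty, and
it is the product of the interiors of the $D_k$.

For $v\in\Omega$, the directional derivative $g'(v;.)=h'(Ev;E\,.)$ is finite and
sublinear. It is also layered. Indeed, $h'(Ev;.)$ is the support function of the
face $Q_{Ev}$. By Lemma \ref{lemlim}(c) this face satisfies $(a)$, so step
({\it i}) applies to it.

\item \emph{There is no kink in the radial direction of a vector block.} Suppose
$r\ge1$, and write the points of $V$ as $(a,z)$ with $a\in V_1$. Fix
$v=(a,z)\in\Omega$ with $a\ne0$. Put $e=a/|a|$, $\varphi=g'(v;.)$ and
$\psi(y)=\varphi(y,0)$ for $y\in V_1$. We claim that
\begin{equation}\label{nokink}
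\psi(e)+\psi(-e)=0.
\end{equation}
Let $w=v^{[|a|]}/|a|=(e,w')$. The blocks of $w'$ have norm $0$ or $1$. For small
$|t|$, passing from $v$ to $v+tw$ moves one level without crossing any other. So
$g(v+tw)$ is affine in $t$ near $0$, by (\ref{layer}). Hence
$\varphi(-w)=-\varphi(w)$, and sublinearity gives
$\varphi(y-w)=\varphi(y)-\varphi(w)$ for every $y\in V$.

Let $u\in V_1$ be a unit vector and let $\lambda>0$. Since $\varphi$ is layered,
$$
\varphi((1+\lambda)u,w')=\varphi(u,w')+\lambda\varphi(u,0).
$$
Subtracting $\varphi(w)$ from both sides gives
\begin{equation}\label{sector}
\psi(\lambda u+(u-e))=\lambda\psi(u)+\psi(u-e).
\end{equation}
Because $\dim V_1\ge2$, there is a unit vector $e'\perp e$ in $V_1$. Put
$u_\theta=e\cos\theta+e'\sin\theta$. For $0<\theta<\pi$,
$$
u_\theta-e=2\sin(\theta/2)\,u_{(\pi+\theta)/2}.
$$
By (\ref{sector}) and homogeneity, $\psi$ is linear on the plane sector between
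the angles $\theta$ and $(\pi+\theta)/2$. The interiors of these sectors cover
the open half-plane $\R e+(0,\infty)e'$, which is connected. So $\psi$ is linear
on that half-plane and, by continuity, on its closure. This proves
(\ref{nokink}).

\item \emph{The vector blocks split off.} Let $(a,z)\in\Omega$ with $a\ne0$.
Since $\Omega$ is a product of open cones, $(ta,z)\in\Omega$ for all $t>0$. The
function $t\mapsto g(ta,z)$ is piecewise affine on $(0,\infty)$ by
(\ref{layer}), and differentiable by (\ref{nokink}). It is therefore affine. By
(\ref{layer}) its slope for large $t$ is $g(a,0)$, and by (P3) its limit at $0$
is $g(0,z)$. Hence
\begin{equation}\label{split}
g(a,z)=g(a,0)+g(0,z).
\end{equation}
This is trivial for $a=0$, so it holds on all of $\Omega$. Approach any point of
$\dom g$ along a segment from $\Omega$. Then (P3) and lower semicontinuity give
the inequality $\ge$ in (\ref{split}) at that point. Sublinearity gives $\le$
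everywhere, so (\ref{split}) holds on $V$.

The same argument applies to each of $V_1,\dots,V_r$. Thus $g$ is the sum of its
restrictions to $V_1,\dots,V_r$ and $\R^m$, and $\widetilde Q$ is the
corresponding product. The restriction to $\R^m$ is layered, so the last factor
is a bisubmodular polyhedron. This proves $(b)$.

\item \emph{The converse.} Let $Q$ be given by (\ref{form}), and divide the
indices as in Proposition \ref{propfix}. The map $I-P_Q$ acts separately on the
parts, and it is zero on the unused indices. On a vector group $K_k$ with
$\kappa$ elements,
$$
(x-P_Qx)_i=U_i\,(I-P_{Q_k/\kappa})(\bar x_k),
$$
which is nonexpansive for every block norm.

On the scalar groups we have the polyhedron $\set{b:E^*b\in Q_0}$, whose normal
cones are the images under $E$ of the cones $N=N_{Q_0}(b_0)$. Let $g_0$ be the
support function of $Q_0$, and let $d\in N$. We have
$\ip{b_0,\sigma_t(d)}\le g_0(\sigma_t(d))$ for every $t$, and the two sides have
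the same integral. Both are right-continuous step functions, so they are equal.
Thus $\sigma_t(d)\in N$ for every $t$. The level pieces of $d$ are multiples of
differences of these vectors, so they lie in the span of $N$. As $N$ has
nonempty interior in its span, Lemma \ref{lemsub} shows that the span of $EN$ is
admissible for every block norm. Now (P4) gives $(c)$.
\endproof
\end{enumerate}

\begin{remark}
Neither hypothesis can be dropped. Without $(h_2)$, or with $q=2$, every
nonempty closed convex set occurs. Without $(h_3)$, let
$\theta(t)=\min(\max(t,0),\pi/2)$ and
$$
F(x_1,x_2)=\big(x_1-\sin\theta(x_1-x_2),\ x_2-\cos\theta(x_1-x_2)\big).
$$
The Jacobian is a stochastic matrix wherever it exists, so $F$ is nonexpansive
for $\norm{.}_\infty$. The range of $I-F$ is a quarter of a circle. The closure
in the definition of $Q(F)$ is also needed, as $F(x)=x-\arctan x$ shows.
\end{remark}

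\begin{remark}
The proof of Lemma \ref{lemlim}(a) uses $(h_3)$ only through the monotonicity of
$I-F$. So Theorems \ref{thpoly} and \ref{thmain} remain true if $(h_3)$ is
weakened to nonexpansiveness for the Euclidean norm.
\end{remark}

For scalar blocks the answer is explicit.

\begin{corollary}\label{corscalar}
Suppose that $n_i=1$ for all $i$, and that $q\ne2$. The sets $Q(F)$ with $F$
admissible are exactly the bisubmodular polyhedra of $\Rn$. For such an $F$, we
have $b\in Q(F)$ if and only if
\begin{equation}\label{cuts}
\ip{b,\sigma}\le\lim_{t\to\infty}\ip{t\sigma-F(t\sigma),\sigma}
\qquad\forall\sigma\in\set{-1,0,1}^n.
\end{equation}
If these inequalities are strict for all $\sigma\neq0$, then (\ref{equation})
has a solution.
\end{corollary}
\proof The first assertion is step ({\it i}) above, together with
$(b)\Rightarrow(a)$ for $E=I$. By (\ref{bisub}) it remains to identify the limit
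with $h(\sigma)$. Let $B=I-F$, $x\in\Rn$ and $\Delta=B(t\sigma)-B(x)$.
Hypothesis $(h_3)$ is equivalent to the same inequality for $B$, so
$\norm\Delta^2\le\ip{\Delta,t\sigma-x}$. Hence
$$
t\ip{\Delta,\sigma}\ge\norm\Delta^2+\ip{\Delta,x}\ge-\norm x^2/4.
$$
Thus $\liminf_{t\to\infty}\ip{B(t\sigma),\sigma}\ge\ip{B(x),\sigma}$ for every
$x$, while $\ip{B(t\sigma),\sigma}\le h(\sigma)$ for every $t$. Finally, strict
inequalities place $b$ in the interior of $Q(F)$.
\endproof

\begin{remark}
Given a graph, let $B(x)=\sum_{ij}\phi_{ij}(x_i-x_j)(e_i-e_j)$, where the $e_i$
are the coordinate vectors and the $\phi_{ij}$ are nondecreasing with small
Lipschitz constants. Then $F=I-B$ is admissible, and (\ref{cuts}) reduces to the
cut conditions for the existence of a flow with prescribed divergence
\cite{Gale}. The corollary extends these conditions to all admissible operators.
\end{remark}

\section{Applications.}\label{app}
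Throughout this section, $(h_2)$ refers to a block norm $\norm{.}_q$ with
$q\ne2$.

\subsection{Maximal monotone operators.}
The problems treated in \cite[\S4]{AB} (minimization, saddle points, convex
programming, variational inequalities) are all solved through the resolvent of a
maximal monotone operator. A resolvent always satisfies $(h_3)$. The next result
is an obstruction to $(h_2)$ which no choice of the proximal parameter can
remove.

\begin{corollary}\label{cormon}
Let $T$ be maximal monotone, and suppose that $(I+\lambda T)^{-1}$ satisfies
$(h_2)$ for some $\lambda>0$. Then $\overline{\ran T}$ has the form
(\ref{form}), and every nonempty set $T^{-1}b$ has the form given in Proposition
\ref{propfix}. With scalar blocks, $\overline{\ran T}$ is a bisubmodular
polyhedron and these sets $T^{-1}b$ are octagons.
\end{corollary}
\proof For $F=(I+\lambda T)^{-1}$ we have $\ran(I-F)=\lambda\ran T$, and the
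form (\ref{form}) is invariant under dilations. The set $T^{-1}b$ is the fixed
point set of the admissible operator $F(.+\lambda b)$. With scalar blocks, a
translate of the image of an octagon under a replication is an octagon.
\endproof

\subsection{Minimization of functionals.}
For norms and seminorms used as penalties, the obstruction is the only one.

\begin{corollary}
Let $f:\Rn\to\R$ be sublinear. The proximal mapping $(I+\partial f)^{-1}$
satisfies $(h_2)$ if and only if
$$
f(x)=\sum_{i:\,n_i\ge2}f_i(x_i)+f_0\big((x_i)_{i:\,n_i=1}\big),
$$
where the $f_i$ are sublinear and $f_0$ is sublinear and layered.
\end{corollary}
\proof The function $f$ is the support function of the compact set
$Q=\partial f(0)$, and its proximal mapping is $I-P_Q$. By Theorem \ref{thmain},
$(h_2)$ holds if and only if $Q$ has the form (\ref{form}). Since $Q$ is
bounded, $E^*$ must then be injective. This means that every index forms a group
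by itself and that every $U_i$ is onto. Taking support functions gives the
formula, and the converse follows with $E=I$.
\endproof

With scalar blocks, the $\ell^1$ norm, the $\ell^\infty$ norm and the total
variation $\sum w_{ij}|x_i-x_j|$, $w_{ij}\ge0$, pass this test, and no
nonpolyhedral norm does. If every block has dimension at least two, only
separable functions pass. In that case, for $\alpha\ge2$, the penalty
$|x_1-x_2|$ (with $n_1=n_2$) fails, and so does the block maximum norm itself.

\subsection{The Jacobi algorithm without a fixed point.}
Under $(h_3)$, the Jacobi iterates $x^{p+1}=F(x^p)$ satisfy
$x^p-x^{p+1}\to v=P_{Q(F)}0$, whether or not $F$ has a fixed point \cite{BBR}.
The limiting residual $v$ is thus optimal for the Euclidean norm. Under $(h_2)$
it is optimal for all block norms, including those for which $F$ is not
nonexpansive.

\begin{corollary}
If $F$ is admissible, then
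$$
\norm v_{q'}=\inf_{x\in\Rn}\norm{x-F(x)}_{q'}\qquad(1\le q'\le\infty).
$$
With scalar blocks, and with $h(\sigma)$ given by the limit in (\ref{cuts}),
$$
\norm v_\infty=\max\Big(0,\ \max_{\sigma\in\set{-1,0,1}^n,\ \sigma\ne0}
\frac{-h(\sigma)}{\norm\sigma_1}\Big).
$$
\end{corollary}
\proof Let $Q=Q(F)$ and $b\in Q$. The map $I-P_Q$ sends $0$ to $-v$ and $b$ to
$0$. So $\norm v_{q'}\le\norm b_{q'}$ by Theorem \ref{thmain}(c), and the first
formula follows because $v\in Q$.

For $\rho\ge0$, the separation theorem shows that $Q$ meets the cube
$[-\rho,\rho]^n$ if and only if $h(d)+\rho\norm d_1\ge0$ for all $d$. Both $h$
and $\norm{.}_1$ are layered, so it suffices to test $d\in\set{-1,0,1}^n$. The
least such $\rho$ is $\norm v_\infty$.
\endproof

\begin{thebibliography}{99}
\bibitem{AB} A. Addou and A. Benahmed, \emph{Parallel synchronous algorithm for
nonlinear fixed point problems}, arXiv, March 2007.
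\bibitem{Ando} T. And\^o, \emph{Contractive projections in $L_p$ spaces},
Pacific J. Math. 17 (1966), 391--405.
\bibitem{BBR} J.-B. Baillon, R. E. Bruck and S. Reich, \emph{On the asymptotic
behavior of nonexpansive mappings and semigroups in Banach spaces}, Houston J.
Math. 4 (1978), 1--9.
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{Ben} A. Benahmed, \emph{A convergence result for asynchronous
algorithms and applications}, arXiv:math/0703410.
\bibitem{DE} W. Davis and P. Enflo, \emph{Contractive projections on $\ell_p$
spaces}, in Analysis at Urbana I, London Math. Soc. Lecture Note Ser. 137, 1989,
151--161.
\bibitem{Gale} D. Gale, \emph{A theorem on flows in networks}, Pacific J. Math.
7 (1957), 1073--1082.
\bibitem{LLN} B. Lemmens, B. Lins and R. Nussbaum, \emph{Detecting fixed points
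of nonexpansive maps by illuminating the unit ball}, arXiv:1607.01602.
\bibitem{Lins} B. Lins, \emph{Nonexpansive maps with surjective displacement},
arXiv:2108.03097.
\bibitem{Mine} A. Min\'e, \emph{The octagon abstract domain}, Higher-Order Symb.
Comput. 19 (2006), 31--100.
\bibitem{Minty} G. J. Minty, \emph{On the maximal domain of a ``monotone''
function}, Michigan Math. J. 8 (1961), 135--137.
\bibitem{Pav} M. Pav\'on, \emph{Injective convex polyhedra}, arXiv:1410.7306.
\bibitem{Qi} L. Qi, \emph{Directed submodularity, ditroids and directed
submodular flows}, Math. Programming 42 (1988), 579--599.
\bibitem{Ray} Y. Raynaud, \emph{The range of a contractive projection in
$L_p(H)$}, Rev. Mat. Complut. 17 (2004), 485--512.
\bibitem{Roc} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University
Press, 1970.
\bibitem{SU} M. H. H. Schoot Uiterkamp, \emph{A characterization of simultaneous
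optimization, majorization, and (bi)submodular polyhedra}, arXiv:2201.06596.
\bibitem{Zar} E. H. Zarantonello, \emph{Projections on convex sets in Hilbert
space and spectral theory}, in Contributions to Nonlinear Functional Analysis,
Academic Press, 1971, 237--424.
\end{thebibliography}

\end{document}
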